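# Optimal Risk and Superlinear Gradient Complexity of Private Learning for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In many minimax learning problems only the primal model is released. The dual variable, which may have far higher dimension, is discarded after training. Existing differentially private algorithms for general convex-concave problems nevertheless pay for both dimensions. In this paper, we study the statistical and computational cost of protecting the primal model. Using algorithmic stability, we show that the optimal excess primal risk is $\widetilde\Theta(1/\sqrt n+\sqrt d/(n\varepsilon))$, where $d$ is the primal dimension. This holds for every dual dimension, without smoothness or strong concavity, and $O(n)$ gradients suffice for smooth losses.

Our main result is that linear time is impossible for nonsmooth losses. When the dual dimension is polynomially large, every private first-order algorithm with excess primal risk $\alpha$ needs $\widetilde\Omega(\sqrt d/\alpha^{3/2})$ gradients. For $d=n$, the optimal rate $n^{-1/2}$ therefore costs $\widetilde\Omega(n^{5/4})$ gradients, and nearly linear-time algorithms cannot beat $n^{-1/3}$ up to logarithms. Only the final output is assumed to be private.

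## 1 Introduction

Minimax formulations arise in robust optimization, adversarial learning, policy evaluation and estimation from moment conditions. The two players usually have different roles. The primal variable is the model to be deployed. The dual variable is a critic used during training, and it is often chosen from a very rich class.

Lei, Yang, Yang and Ying (2021) analyzed the generalization of stochastic gradient descent ascent (SGDA) through algorithmic stability. Their primal risk bounds need smoothness and strong concavity. They asked whether strong concavity can be removed, and proposed differential privacy (DP) as an application. For private convex-concave learning, the strongest general result we know is due to Bassily, Guzmán and Menart (2023). With primal dimension $d$ and dual dimension $d_v$, they obtain the risk
$$\widetilde O\Big(\frac1{\sqrt n}+\frac{\sqrt{d+d_v}}{n\varepsilon}\Big).$$
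Their algorithms use $\widetilde O(n)$ gradients for smooth losses and up to $n^{3/2}$ gradients otherwise.

This leaves two questions. The bound is vacuous for $d_v\ge n^2$, so must a learner pay for a critic that it never releases? And can the optimal private risk always be reached with a nearly linear number of gradients, as it can without privacy? We answer both questions in the negative. Table 1 lists the results, and our contributions are as follows.

1. We convert any argument-stable minimax learner into a private one, at a cost that depends only on $d$. Applied to a variant of SGDA, the conversion gives the optimal excess primal risk up to logarithms, for every $d_v$.

2. We prove that $\widetilde\Omega(\sqrt d/\alpha^{3/2})$ gradients are necessary for nonsmooth losses, however many examples are available. The bound covers all adaptive randomized first-order algorithms. To our knowledge, it is the first gradient lower bound in private convex learning that polynomially exceeds the sample complexity while assuming only that the output is private.

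Section 1.1 reviews related work and Section 2 fixes the setting. Section 3 gives the conversion, which Section 4 applies to SGDA. Section 5 presents the lower bound and Section 6 concludes. The proofs are in the appendices.

### 1.1 Related Work

We first discuss minimax problems. Stability bounds for gradient-based learners were developed by Farnia and Ozdaglar (2021) and Lei et al. (2021). Ozdaglar et al. (2022) removed strong concavity for smooth losses, at the price of a square root of the stability parameter. Optimal private rates for the weak primal-dual risk were obtained by Boob and Guzmán (2024), Yang et al. (2022) and Zhang et al. (2022). The strong primal-dual risk was treated by Bassily et al. (2023, 2024). These works release both variables. Lowy and Liu (2025) obtained bounds free of the inner dimension for bilevel problems, assuming a smooth and strongly convex inner problem.

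We now turn to gradient complexity. Private convex minimization takes linear time for smooth losses (Feldman et al., 2020), and subquadratic algorithms are known for nonsmooth losses (Kulkarni et al., 2021; Carmon et al., 2023). The closest lower bounds are those of Menart and Nikolov (2025) for minimization. Their nonsmooth bound, of order $\min\{\sqrt d/\alpha^2,d/\log(1/\alpha)\}$, assumes that the optimizer sees gradients only through a private oracle. Without that assumption, the dimension-dependent term of their bound is $\widetilde\Omega(\sqrt d/\alpha)$, which has the order of the sample complexity.

| Reference | Assumption | Excess primal risk | Gradients |
|---|---|---|---|
| Lei et al. (2021), not private | S, $\rho$-strongly concave | $L/(\rho\sqrt n)$ | $n$ |
| Bassily et al. (2023) | none / S | $1/\sqrt n+\sqrt{d+d_v}/(n\varepsilon)$ | $n^{3/2}$ / $n$ |
| Theorem 3 | none / S | $1/\sqrt n+\sqrt d/(n\varepsilon)$ | $n^2$ / $n$ |
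| Theorem 3 | $n\gtrsim\sqrt d/(\varepsilon\alpha^2)$ | $\alpha$ | $\sqrt d/(\varepsilon\alpha^2)$ |
| Theorem 4 (lower bound) | $d_v\ge d^2\alpha^{-12}$ | $\alpha$ | at least $\sqrt d/\alpha^{3/2}$ |

*Table 1. Results for Lipschitz convex-concave losses, up to logarithmic factors. S means smoothness with a constant parameter $L$.*

## 2 Problem Formulation

Let $\mathcal W\subseteq\mathbb R^d$ and $\mathcal V\subseteq\mathbb R^{d_v}$ be closed convex sets that contain the origin and lie in the Euclidean unit balls. Given a loss $f:\mathcal W\times\mathcal V\times\mathcal Z\to\mathbb R$ and a distribution $\mathbb P$ on $\mathcal Z$, we consider
$$\min_{w\in\mathcal W}\max_{v\in\mathcal V}F(w,v),\qquad F(w,v)=\mathbb E_{z\sim\mathbb P}[f(w,v;z)].$$
The dataset $S=(z_1,\dots,z_n)$ consists of independent draws from $\mathbb P$. Two datasets are neighboring if they differ in at most one position.

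**Definition 1 (Risks).** The primal risk is $R(w)=\sup_vF(w,v)$, and the excess primal risk is $R(w)-\inf R$. The strong primal-dual risk is $\triangle^s(w,v)=R(w)-\inf_{w'}F(w',v)$. It is at least the excess primal risk.

**Definition 2 (Privacy and Stability).** An algorithm $A$ with output in $\mathcal W$ is $(\varepsilon,\delta)$-DP if
$$\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$$
for all neighboring $S,S'$ and all measurable $E$. A deterministic algorithm is $\Gamma$-argument-stable if $\|A(S)-A(S')\|\le\Gamma$ for all neighboring $S,S'$.

We take $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ throughout. For nonsmooth losses, $\nabla_wf$ and $\nabla_vf$ denote fixed measurable selections of a subgradient and a supergradient.

**Assumption 1.** For every $z$, the loss is convex in $w$ and concave in $v$, with $\|\nabla_wf\|\le1$ and $\|\nabla_vf\|\le1$.

**Assumption 2.** For every $z$, the map $(w,v)\mapsto(\nabla_wf,\nabla_vf)$ is $L$-Lipschitz, where $L>0$.

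We call a problem *admissible* if Assumption 1 holds.

**Definition 3 (First-Order Algorithm).** A first-order algorithm knows $\mathcal W$ and $\mathcal V$, and accesses the loss and the dataset through queries $(i,w,v)\in[n]\times\mathcal W\times\mathcal V$. A query returns $f(w,v;z_i)$ and both gradients. The queries and the output are arbitrary measurable functions of a random seed and the earlier answers. The gradient complexity $T$ is the maximal number of queries.

### 2.1 Motivating Examples

**Robustness to reweighting.** Let $\ell(w;z)$ be a convex loss and $\phi$ a feature map with $\|\phi\|\le1$. The loss $f=(1+\langle v,\phi(z)\rangle)\ell(w;z)$ guards against a family of reweightings of the population. Richer families need larger $d_v$, but only $w$ is published.

**Moment conditions.** Instrumental variable regression and policy evaluation lead to losses of the form $f=\langle v,\phi(z)\rangle r(w;z)-\frac12\langle v,\phi(z)\rangle^2$, with a residual $r$ that is affine in $w$. The test function $v$ may belong to a kernel space of arbitrarily high dimension.

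## 3 Connecting Stability and Private Primal Risk

Adding noise once to the output of a stable learner does not give the optimal rate. We instead localize the primal variable in phases, and solve for the dual variable afresh in every run.

For $c\in\mathcal W$ and $r\in(0,1]$, the *local problem* $(c,r)$ has primal domain $\{u:\|u\|\le1,\ c+ru\in\mathcal W\}$ and loss $f(c+ru,v;z)$. It inherits Assumptions 1 and 2.

Let $B$ be a learner that uses $b$ examples. Set $w_0=0$ and $r_i=2^{1-i}$. In phase $i=1,\dots,I$, run $B$ on the local problem $(w_{i-1},r_i)$ with $m$ disjoint groups of fresh examples. From the primal outputs $u_{i,1},\dots,u_{i,m}$, form
$$\hat w_i=w_{i-1}+\frac{r_i}m\sum_{j=1}^mu_{i,j},\qquad w_i=\mathrm{Proj}_{\mathcal W}(\hat w_i+\xi_i).\tag{3.1}$$
Here $\xi_i$ has independent $N(0,\sigma_i^2)$ coordinates, with $\sigma_i=r_{i+1}/(\sqrt d+\sqrt{2I})$. The output is $w_I$. Put
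$$Q=4\varepsilon^{-1}\big(\sqrt d+\sqrt{2I}\big)\sqrt{\log(2/\delta)}.$$
The following theorem is proved in Appendix A.

**Theorem 1.** Suppose that on every admissible problem $B$ is $\Gamma$-argument-stable and has expected excess primal risk at most $\alpha_0$. If $m\ge\Gamma Q$, then (3.1) is $(\varepsilon,\delta)$-DP, uses $Imb$ examples, and satisfies
$$\mathbb E[R(w_I)]-\inf R\le I\alpha_0+2^{1-I}.$$
The same statement holds within the class of admissible problems that satisfy Assumption 2.

**Remark 1.** The scheme combines iterative localization (Feldman et al., 2020) with aggregation over disjoint groups (Nissim et al., 2007). The recursive regularization of Bassily et al. (2023) passes a privatized dual iterate to the next phase. Here no dual information leaves a run of $B$, which is why $d_v$ does not appear.

## 4 SGDA: Optimal Private Primal Risk

Write $p=(w,v)$ and $g(p;z)=(\nabla_wf,-\nabla_vf)$. Our base learner makes one pass over $z_1,\dots,z_b$ and takes $K$ consecutive steps on each example. Starting from $p_1=0$, it computes
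$$p_{t,1}=p_t,\qquad p_{t,j+1}=\mathrm{Proj}_{\mathcal W\times\mathcal V}\big(p_{t,j}-\eta g(p_{t,j};z_t)\big),\qquad p_{t+1}=p_{t,K+1},\tag{4.1}$$
with $\eta=1/(K\sqrt b)$. It returns $\bar p=b^{-1}\sum_{t=1}^bp_t$.

### 4.1 Stability Bounds

Repeating an example improves stability and preserves the one-pass risk bound. The proof is in Appendix B.

**Theorem 2.** Let Assumption 1 hold.

(a) The output of (4.1) satisfies $\mathbb E[\triangle^s(\bar p)]\le10/\sqrt b$.

(b) The algorithm is $\sqrt{8/b+8/K}$-argument-stable.

(c) If Assumption 2 holds and $K\ge L^2$, it is $5/\sqrt b$-argument-stable.

**Remark 2.** Repeating examples is known as data echoing, and was analyzed for minimization by Agarwal et al. (2020). Part (a) adapts the argument of Nemirovski et al. (2009). Parts (b) and (c) use the one-step estimates of Bassily et al. (2020) and Lei et al. (2021).

### 4.2 Population Risks

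Combining Theorems 1 and 2 gives the next result, proved in Appendix C.

**Theorem 3 (Excess primal risk).** Let Assumption 1 hold and $\alpha\in(0,1)$. Put $I=\lceil\log_2(4/\alpha)\rceil$ and $b=\lceil(20I/\alpha)^2\rceil$. If $n\ge I(b+5Q\sqrt b)$, there is an $(\varepsilon,\delta)$-DP first-order algorithm with expected excess primal risk at most $\alpha$. Its gradient complexity satisfies

(a) $T\le n+32I^2b^2Q^2/n$ in general;

(b) $T\le\lceil L^2\rceil n$ if Assumption 2 holds.

In particular, for every $d_v$, one can attain the risk
$$\widetilde O\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big).$$

**Remark 3.** Convex minimization is the case $\mathcal V=\{0\}$. There, for $\delta\le n^{-2}$, every private algorithm has worst-case excess risk $\widetilde\Omega(\min\{1,1/\sqrt n+\sqrt d/(n\varepsilon)\})$ (Bassily et al., 2014, 2019). The rate above is therefore optimal up to logarithms. If examples are plentiful, we can use only $\widetilde O(\sqrt d/(\varepsilon\alpha^2))$ of them, and Part (a) gives a gradient complexity of the same order.

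## 5 Lower Bounds for Nonsmooth Objectives

Part (a) of Theorem 3 is superlinear at the optimal sample size. Our main theorem, proved in Appendix D, shows that a superlinear cost is unavoidable.

**Theorem 4 (Gradient complexity).** There is an absolute constant $c>0$ with the following property. Let $n,d\ge1$, $\alpha\in(0,c]$, $\delta\le1/(100n)$ and $d_v\ge d^2\alpha^{-12}$. Let $\mathcal W$ and $\mathcal V$ be the unit balls. Suppose that on every admissible problem a first-order algorithm is $(1,\delta)$-DP and has expected excess primal risk at most $\alpha$. Then
$$T\ge\frac{c\sqrt d}{\alpha^{3/2}\log(nd/\alpha)}.$$

Substituting the rate of Theorem 3, or solving for $\alpha$, gives a gap between statistical and computational efficiency.

**Corollary 5.** Fix $\tau>0$. Let $\varepsilon=1$, $\delta=n^{-2}$, $n^{1/2+\tau}\le d\le n^{2-\tau}$ and $d_v\ge n^{10}$.

(a) A private first-order algorithm that attains the optimal excess primal risk up to logarithms needs $\widetilde\Omega\big(\min\{n^{3/4}d^{1/2},\,n^{3/2}d^{-1/4}\}\big)$ gradients. This is polynomially larger than $n$.

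(b) A private first-order algorithm with $\widetilde O(n)$ gradients has worst-case excess primal risk $\widetilde\Omega\big((\sqrt d/n)^{2/3}\big)$.

**Remark 4.** The algorithm receives exact values and gradients, may reuse examples, and may compute without limit between queries. Its iterates need not be private or lie in the span of past gradients. The hard loss is linear in $w$ and piecewise linear in $v$. By Theorems 2(a) and 3(b), the gap disappears if privacy is dropped or if the loss is $O(1)$-smooth.

**Remark 5.** We sketch the mechanism. An accurate output must correlate with a hidden vector $\nu\in\mathbb R^d$, which the oracle reveals only through noisy *hints*. To obtain hints, the algorithm must traverse a chain of $k\asymp\alpha^{-2}$ hidden dual directions. A chain carries the label of the example on which it was started. Convexity of the negated loss is compatible with passing this label down the chain, even when later queries use other examples. So $T$ queries reach the hints of at most $T/k$ labels, however many examples they touch.

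Let $\rho$ be the noise level of a hint. A tracing attack identifies one of these labels unless $T\gtrsim\rho\sqrt d/\alpha^2$. The algorithm could try to reach unrelated labels by randomizing its queries, but this fails unless $T\gtrsim\sqrt d/(\alpha\rho)$. The two conditions balance at $\rho\approx\sqrt\alpha$.

Chains of hidden random directions go back to Nemirovski (1994); see also Woodworth and Srebro (2016). The final attack is a Gaussian fingerprinting argument in the sense of Bun et al. (2014) and Dwork et al. (2015). The new ingredient is the inheritance of labels, which concentrates the privacy loss on a few examples.

## 6 Conclusion

We determined the optimal private primal risk of convex-concave learning up to logarithms, and found that it does not depend on the dual dimension. For smooth losses it is attainable with linearly many gradients. For nonsmooth losses with a large dual variable, it is not.

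Two questions remain. First, the exact exponent is not settled. For constant $\varepsilon$ and unrestricted sample size, the complexity lies between $\sqrt d/\alpha^{3/2}$ and $\sqrt d/\alpha^2$ up to logarithms, and our upper bound is larger at the optimal sample size. Second, the lower bound needs $d_v\gg d$. It gives no superlinear bound for ordinary minimization, or at the larger sample size required to release both variables.

---

## A Proof of Theorem 1

We first prove privacy. Adding Gaussian noise with coordinate standard deviation at least $2\Delta\sqrt{\log(2/\delta)}/\varepsilon$ to a map of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1).

An example is used in one group of one phase $i$. Given $w_{i-1}$, changing it moves $\hat w_i$ by at most $r_i\Gamma/m\le r_i/Q$. Since $\sigma_i=2(r_i/Q)\sqrt{\log(2/\delta)}/\varepsilon$, this phase is private. Earlier phases do not depend on the example, and later phases depend on it only through $w_i$.

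We now bound the risk. The function $R$ is convex and $1$-Lipschitz. The guarantee for $B$ and Jensen's inequality give
$$\mathbb E[R(\hat w_i)\mid w_{i-1}]\le\min\{R(w):w\in\mathcal W,\ \|w-w_{i-1}\|\le r_i\}+\alpha_0.\tag{A.1}$$
For $i=1$ the minimum equals $\inf R$.

We have $\|w_i-\hat w_i\|\le\|\xi_i\|$. Hence the segment from $w_i$ to $\hat w_i$ contains a point within $r_{i+1}$ of $w_i$ and within $(\|\xi_i\|-r_{i+1})_+$ of $\hat w_i$. Gaussian concentration gives
$$\mathbb E(\|\xi_i\|-r_{i+1})_+\le\sigma_i\int_{\sqrt{2I}}^\infty e^{-t^2/2}\,dt\le r_{i+1}e^{-I}.$$
Thus (A.1) yields $\mathbb E R(\hat w_{i+1})\le\mathbb E R(\hat w_i)+r_{i+1}e^{-I}+\alpha_0$. Also $\mathbb E R(w_I)\le\mathbb E R(\hat w_I)+2^{-I}$, because $\mathbb E\|\xi_I\|\le r_{I+1}$. Summing these inequalities proves the bound. ∎

## B Proof of Theorem 2

### B.1 Proof of Part (a)

For $p=(w,v)$ and $p'=(w',v')$, let $\psi(p,p';z)=f(w,v';z)-f(w',v;z)$ and $\Psi=\mathbb E_z\psi$. Convexity-concavity gives $\psi(p,p';z)\le\langle g(p;z),p-p'\rangle$. Moreover, $\psi$ is $\sqrt2$-Lipschitz in $p$, $\|g\|\le\sqrt2$, and $\|p_{t,j}-p_t\|\le\sqrt{2/b}$.

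Put $g_{t,j}=g(p_{t,j};z_t)$ and $\bar g_t=K^{-1}\sum_{j=1}^Kg_{t,j}$. The facts above imply, for all $p'$,
$$\psi(p_t,p';z_t)\le\langle\bar g_t,p_t-p'\rangle+4/\sqrt b.\tag{B.1}$$

Next we telescope the inequality
$$\|p_{t,j+1}-p'\|^2\le\|p_{t,j}-p'\|^2-2\eta\langle g_{t,j},p_{t,j}-p'\rangle+2\eta^2.$$
This gives $\sum_{t,j}\langle g_{t,j},p_{t,j}-p'\rangle\le1/\eta+\eta bK\le2K\sqrt b$. Replacing $p_{t,j}$ by $p_t$ and dividing by $K$, we get
$$\sum_t\langle\bar g_t,p_t-p'\rangle\le4\sqrt b.\tag{B.2}$$

Let $e_t=\mathbb E_{z_t}[\bar g_t]-\bar g_t$. Integrate (B.1) over $z_t$ and sum over $t$. By (B.2) and the convexity of $\Psi(\cdot,p')$,
$$b\,\triangle^s(\bar p)=b\sup_{p'}\Psi(\bar p,p')\le8\sqrt b+\sum_t\langle e_t,p_t\rangle+\sqrt2\,\Big\|\sum_te_t\Big\|.$$
The $e_t$ are martingale differences with $\mathbb E\|e_t\|^2\le2$. The second term therefore has mean zero, and the third has mean at most $2\sqrt b$. ∎

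### B.2 Proof of Parts (b) and (c)

Runs on neighboring datasets agree until the differing example. After its $K$ steps, their squared distance is at most $8/b$.

At each later step both runs use the same monotone map $g(\cdot;z)$. Since projection is nonexpansive, the squared distance between iterates $p$ and $p'$ grows by at most $\eta^2\|g(p;z)-g(p';z)\|^2$. There are at most $bK$ such steps, and $bK\eta^2=1/K$.

In general the increment is at most $8\eta^2$, which gives the bound $8/b+8/K$. Under Assumption 2 it is at most $L^2\eta^2\|p-p'\|^2$, which gives $8e^{L^2/K}/b\le25/b$. Both bounds pass to the averages. ∎

## C Proof of Theorem 3

Let $m=\lfloor n/(Ib)\rfloor$. Then $m\ge5Q/\sqrt b$ and $m\ge n/(2Ib)$.

For Part (a), take $K=\lceil16Q^2/m^2\rceil$. Theorem 2(b) gives $\Gamma^2\le(8/25+1/2)m^2/Q^2$, and
$$T=ImbK\le n+16IbQ^2/m\le n+32I^2b^2Q^2/n.$$
For Part (b), take $K=\lceil L^2\rceil$. Theorem 2(c) gives $\Gamma\le5/\sqrt b\le m/Q$.

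In both cases Theorem 1 applies, and the risk is at most $10I/\sqrt b+2^{1-I}\le\alpha$. ∎

## D Proof of Theorem 4

### D.1 Parameters and the Hard Problem

Let $\Lambda=\log(nd/\alpha)$. Assume, for a contradiction, that an algorithm $A$ as in the theorem has $T\le c\sqrt d\,\alpha^{-3/2}/\Lambda$.

We first note that $T\ge1/(128\alpha^2)$. Take $f=z\langle e_1,w\rangle$, where $z\in\{\pm1\}$ has mean $\pm4\alpha$. The sign of the first output coordinate identifies the mean with error probability at most $1/4$. The two transcripts have Kullback–Leibler divergence at most $64\alpha^2T$, so the claim follows from Pinsker's inequality.

Set
$$k=\lfloor(3200\alpha)^{-2}\rfloor,\qquad\theta=\frac1{8\sqrt k},\qquad M=10^7kn^2,\qquad N=2T+1,\qquad D=d_v-d,$$
$$\kappa=10^{-3},\qquad\gamma=\frac{\theta}{100k},\qquad\omega=\frac{\kappa\gamma}{32T},\qquad\rho=\sqrt{\frac\theta\Lambda},\qquad\beta=\frac\theta\rho,\qquad\sigma=\sqrt{\frac{C_0\Lambda}d}.$$
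For small $c$ we have $2\le k\le T$ and $400\alpha\le\theta\le800\alpha$. Since $\log(MNTn)=O(\Lambda)$, we can fix the absolute constant $C_0$, independently of $c$, so that
$$2MNT\,e^{-d\sigma^2/2}\le\frac1{1000n}.\tag{D.1}$$

Let $u=T\theta^{3/2}\Lambda/\sqrt d$, so that $u=O(c)$. From $T\ge k$ we get $\Lambda/\sqrt{\theta d}\le64u$. Direct substitution shows that $\rho\sigma\Lambda T/(k\theta)$ and $\beta\sigma T/\sqrt k$ are $O(u)$, and that $\Lambda^2/d$ and $\beta^2T/d$ are $O(u^2)$. Hence, for small $c$,
$$5\rho\sigma\log_2N\le\frac{k\theta}{1000T}\le\frac\theta{1000},\qquad\beta\sigma T\sqrt{\frac3k}\le\frac1{10},\qquad\frac{64(1+3\beta^2T)}d\le\frac1{10}.\tag{D.2}$$
Also $T^2\Lambda/\omega^2=O(T^4k^3\Lambda)=O(c^4d^2\alpha^{-12})$. So for any prescribed absolute constant $C$, a small enough $c$ ensures
$$d\ge C\Lambda,\qquad D\ge CT^2\Lambda/\omega^2.\tag{D.3}$$

For labels $\ell\in[M]$, levels $j\in[k]$ and indices $q,i\in[N]$, draw independently
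$$\mu_j,\ \xi_{\ell,j,q}\sim N(0,\mathrm{Id}_D/D),\qquad\nu,\ \zeta_{\ell,i}\sim N(0,\mathrm{Id}_d/d).$$
Let $s_j=1$ for $j<k$, and let $s_k=k^{-1/2}$. Define *tokens* and *hints* by
$$a_{\ell,j,q}=s_j\mu_j+\xi_{\ell,j,q},\qquad h_{\ell,i}=\theta\nu+\rho\zeta_{\ell,i}.$$
We call $\lfloor\log_2i\rfloor$ the *batch* of $h_{\ell,i}$.

Write $v=(x,y)\in\mathbb R^D\times\mathbb R^d$, and let $\mathbb P$ be uniform on $\mathcal Z=[M]$. Let $H_z(v)$ be the maximum of the following affine pieces, over all indices and both signs:
$$\begin{aligned}
\text{start:}\quad&-\langle a_{z,1,q},x\rangle-\gamma,\\
\text{link:}\quad&-\langle a_{\ell,j,q},x\rangle\pm\kappa\langle a_{\ell,j-1,q'},x\rangle-j\gamma\qquad(2\le j\le k),\\
\text{final:}\quad&\langle a_{\ell,k,q},x\rangle-\langle h_{\ell,i},y\rangle-5\theta-3\rho\sigma\lfloor\log_2i\rfloor.
\end{aligned}$$
Only the start pieces depend on $z$. The loss is
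$$f(w,v;z)=-\tfrac14\big(H_z(v)+\theta\langle w,y\rangle\big).$$
It is linear in $w$ and concave in $v$.

The oracle uses the first maximizing piece in a fixed order, and we say that this piece is *returned*. Its answer is determined by the query and the coefficients of that piece. We regard $A$ as defined on all answer sequences, so that it can be run for every draw of the Gaussian vectors.

### D.2 Accuracy Forces Correlation

**Lemma D.1.** There is an event $\mathcal G$, determined by the Gaussian vectors and of probability at least $0.99$, on which the following hold. The problem is admissible, $\|\nu\|\le2$, and every $w\in\mathcal W$ with $\langle w,\nu\rangle\le1/4$ has excess primal risk at least $\theta/40$.

*Proof.* Let $x^*=2.75\,\theta\sum_j\mu_j/s_j$ and $\bar\zeta=M^{-1}\sum_\ell\zeta_{\ell,1}$. Then $\mathbb E\|x^*\|^2<1/4$, and $\mathbb E\langle a,x^*\rangle=2.75\,\theta$ for each token $a$.

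By (D.1), (D.3), Gaussian concentration and a union bound, with probability at least $0.99$ we have, for all tokens $a$ and all $\ell,i$,
$$\|a\|\le2,\qquad\|x^*\|^2\le\tfrac12,\qquad|\langle a,x^*\rangle-2.75\,\theta|\le\theta/1000,$$
$$\big|\|\nu\|^2-1\big|\le0.01,\qquad\|\zeta_{\ell,i}\|\le2,\qquad|\langle\zeta_{\ell,i},\nu\rangle|\le2\sigma,\qquad\|\bar\zeta\|\le2/\sqrt M\le\theta/100.$$
Call this event $\mathcal G$. The norm bounds give Assumption 1.

The point $(x^*,\nu/2)$ lies in $\mathcal V$. Since $\rho\sigma\le\theta/1000$, every piece is at most $-2.74\,\theta$ there. Hence
$$4R(w)\ge2.74\,\theta-\tfrac\theta2\langle w,\nu\rangle.$$

For the reverse estimate, average a level-$k$ link and a final piece with $i=1$ that share their level-$k$ token. Choose the sign in the link so that its second term is nonnegative. The shared token cancels. Averaging also over $\ell$ gives, for all $z$ and $v$,
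$$H_z(v)\ge-\tfrac12\big(5\theta+k\gamma+\langle\theta\nu+\rho\bar\zeta,y\rangle\big).$$
Thus $4R(\nu/2)\le2.51\,\theta$. If $\langle w,\nu\rangle\le1/4$, it follows that $4(R(w)-\inf R)\ge0.105\,\theta$. ∎

### D.3 What the Oracle Reveals

A token or hint is *seen* if it occurred in a piece returned earlier. Each piece contains at most one token of each level and at most one hint. Since $N>T$, every label always has an unseen hint and unseen tokens at all levels. For a query $(x,y)$, put $m_j=s_j\langle\mu_j,x\rangle$.

The next lemma says that a query can correlate with $\mu_j$ only by correlating more strongly with a seen token.

**Lemma D.2.** Fix any dataset. With probability at least $1-1/(500n)$ over the Gaussian vectors and the seed, the following hold at every query.

(a) Each unseen token $a$ of level $j$ satisfies $|\langle a,x\rangle-m_j|\le\omega$.

(b) If $|m_j|\ge2\omega$, some seen token $a$ of level $j$ satisfies
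$$\operatorname{sign}(m_j)\langle a,x\rangle\ge|m_j|+\frac{|m_j|}{2Ts_j^2}.$$

(c) Each unseen hint $h_{\ell,i}$ satisfies $|\langle\zeta_{\ell,i},y\rangle|\le\sigma$.

*Proof.* Condition on the seed, on $\nu$ and on all $\zeta_{\ell,i}$. Fix a sequence $\pi$ of fewer than $T$ piece indices. Let $x^\pi$ be the $x$-part of the next query when the earlier answers are computed from these pieces, whether or not they are maximizers. Then $x^\pi$ is a function of the tokens occurring in $\pi$, and $\|x^\pi\|\le1$.

Let $B_j$ index the tokens of level $j$ in $\pi$, and put
$$r_j=\mu_j-s_j\sum_{(\ell,q)\in B_j}\xi_{\ell,j,q}.$$
The covariance of $r_j$ with a token indexed by $B_j$ is $(s_j-s_j)\mathrm{Id}_D/D=0$. By joint Gaussianity, $r_j$ is independent of the tokens in $\pi$, and hence of $x^\pi$. Its coordinates have variance at most $2T/D$. The noise vector $\xi$ of a token outside $\pi$ is also independent of $x^\pi$.

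Each of these vectors has inner product with $x^\pi$ at most $\omega$ in absolute value, except with probability $2e^{-D\omega^2/(4T)}$. There are $e^{O(T\Lambda)}$ choices of $\pi$ and the vector. By (D.3), all these bounds hold together with probability at least $1-1/(1000n)$.

Apply them to the actual history. Part (a) is immediate. We also obtain
$$\Big|m_j-s_j^2\sum_{(\ell,q)\in B_j}\langle\xi_{\ell,j,q},x\rangle\Big|\le\omega.$$
If $|m_j|\ge2\omega$, one of the at most $T$ summands, multiplied by $\operatorname{sign}(m_j)$, is at least $|m_j|/(2Ts_j^2)$. This proves Part (b).

For Part (c), drop the conditioning. Consider the run in which all pieces containing $h_{\ell,i}$ are deleted. Its queries are independent of $\zeta_{\ell,i}$. They agree with the actual queries up to and including the first one that returns $h_{\ell,i}$. A union bound over $\ell$, $i$ and the $T$ queries, together with (D.1), bounds the failure probability by $1/(1000n)$. ∎

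A label is *complete* if one of its level-$k$ tokens is seen. A hint is *open* if its label occurs in the dataset, its label is complete, and all hints of that label in lower batches are seen.

**Lemma D.3.** On $\mathcal G$ and the event of Lemma D.2, at most $T/k$ labels become complete, and all of them occur in the dataset. Moreover, a hint is returned only when it is already open.

*Proof.* We establish three facts about returned pieces.

*Step 1: a returned link contains a seen token.* Suppose that a link of level $j$ is returned and both its tokens are unseen. Its value $V$ satisfies
$$V\le-m_j+\kappa|m_{j-1}|-j\gamma+2\omega.$$
In each of three exhaustive cases we find a larger piece, choosing signs favorably.

- If $|m_{j-1}|\ge\gamma/4$, take the seen token of level $j-1$ given by Lemma D.2(b). Link it to an unseen level-$j$ token of the same label. This piece exceeds $V$ by at least $\kappa\gamma/(8T)-3\omega>0$.
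- If $m_j\le-\gamma/4$, take the seen token of level $j$ given by Lemma D.2(b). Link it to an unseen level-$(j-1)$ token of the same label. This piece exceeds $V$ by at least $\gamma/(8T)-3\omega>0$.
- Otherwise, $V\le\gamma/2-j\gamma+2\omega$. Take a link of level $j-1$ with unseen tokens, or an unseen start piece of the queried example if $j=2$. Its value is at least $-\gamma/4-\omega-(j-1)\gamma$. This exceeds $V$ by at least $\gamma/4-3\omega>0$.

*Step 2: a returned final piece has a label that is already complete.* Otherwise its token is unseen. Its hint is also unseen, because a hint always appears with a level-$k$ token of its label. Its value therefore satisfies
$$V\le m_k-\theta\langle\nu,y\rangle-5\theta+\omega+\rho\sigma.$$
Comparison with a level-$k$ link with unseen tokens gives $V\ge-m_k-\omega-k\gamma$. Since $|\langle\nu,y\rangle|\le2$, these inequalities imply $m_k\ge\theta$.

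Lemma D.2(b) and $s_k^2=1/k$ now provide a seen level-$k$ token $a$ with $\langle a,x\rangle\ge m_k+k\theta/(2T)$. Pair it with an unseen hint of its label. The resulting final piece exceeds $V$ by at least
$$\frac{k\theta}{2T}-\omega-2\rho\sigma-3\rho\sigma\log_2N.$$
This is positive by (D.2), a contradiction.

*Step 3: the hints of a label appear in batch order.* Suppose that an unseen hint is returned while a hint of the same label in a lower batch is unseen. By Lemma D.2(c), exchanging the two raises the value by at least $3\rho\sigma-2\rho\sigma>0$. This is impossible.

Define the depth of a label as the highest level of its seen tokens, or zero if there are none. Each piece involves a single label. A start piece can only raise the depth of a label in the dataset from zero to one. By Step 1, a link can only raise a positive depth, and by at most one. By Step 2, a final piece raises no depth.

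Every complete label therefore occurs in the dataset and accounts for at least $k$ queries. The last assertion of the lemma follows from Steps 2 and 3. ∎

### D.4 The Tracing Argument

Define the *restricted run* by letting the oracle ignore every final piece whose hint is not currently open. It uses the same dataset, seed and Gaussian vectors as the actual run. By Lemma D.3, the two runs coincide on $\mathcal G$ and the event of Lemma D.2.

Let $w^\circ$ be the output of the restricted run. Let $U$ be the set of pairs $(\ell,i)$ whose hints are open at its end, and put $U_\ell=\{i:(\ell,i)\in U\}$.

**Lemma D.4.** For every fixed dataset, the following hold.

(a) Each $U_\ell$ is an initial segment of $[N]$, and $|U|\le3T$.

(b) $\mathbb E\big\langle\nu-\beta\sum_{(\ell,i)\in U}\zeta_{\ell,i},\,w^\circ\big\rangle^2\le(1+3\beta^2T)/d$.

(c) If $\ell$ does not occur in the dataset, then $w^\circ$ is independent of $(\zeta_{\ell,i})_{i\in[N]}$.

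*Proof.* If batch $p$ is the highest open batch of a label, then at least $2^p-1$ of its hints are seen and at most $2(2^p-1)+1$ are open. At most $T$ hints are seen, and at most $T$ labels are complete. This proves Part (a). Part (c) holds because the hints of an absent label never open.

For Part (b), condition on the seed and all tokens, and fix a set $U_0$ with $|U_0|\le3T$. The set of open hints only grows. We can therefore simulate the restricted run from the hints in $U_0$ until a hint outside $U_0$ opens. So the event $\{U=U_0\}$, and the output on this event, are functions of the hints in $U_0$.

The vector $\nu-\beta\sum_{U_0}\zeta_{\ell,i}$ has covariance $(\theta-\beta\rho)\mathrm{Id}_d/d=0$ with each of these hints. It is thus independent of them, and its covariance matrix is $(1+\beta^2|U_0|)\mathrm{Id}_d/d$. Since $\|w^\circ\|\le1$, summing over $U_0$ gives the bound. ∎

*Proof of Theorem 4.* Say that $w$ *exposes* the label $\ell$ if
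$$\sum_{i\le s}\langle\zeta_{\ell,i},w\rangle>\sigma\sqrt s\quad\text{for some }s\in[N].$$
Fix a dataset $S$ with distinct labels, and a label $\ell$ in it. Let $S'$ be obtained by replacing $\ell$ with a different label.

By Lemma D.4(c) and (D.1), the restricted output on $S'$ exposes $\ell$ with probability at most $Ne^{-d\sigma^2/2}\le1/(1000n)$. Lemmas D.2 and D.3 then give
$$\Pr[\mathcal G,\ A(S')\text{ exposes }\ell]\le\frac3{1000n}.$$

For each fixed draw of the Gaussian vectors in $\mathcal G$, the problem is admissible, and exposing $\ell$ is a fixed event about the output. We apply privacy to each such draw and integrate. This gives
$$\Pr[\mathcal G,\ A(S)\text{ exposes }\ell]\le\frac{3e}{1000n}+\delta\le\frac{0.02}n.\tag{D.4}$$

Now draw $S\sim\mathbb P^n$ independently of the Gaussian vectors. Consider the following bad events.

- $\mathcal G$ fails, or two labels in $S$ coincide. This has probability at most $0.02$.
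- $\mathcal G$ holds and $\langle\nu,A(S)\rangle\le1/4$. By Lemma D.1 and Markov's inequality, this has probability at most $40\alpha/\theta\le0.1$.
- The event of Lemma D.2 fails. This has probability at most $0.002$.
- $\mathcal G$ holds, the labels are distinct, and $A(S)$ exposes one of them. By (D.4), this has probability at most $0.02$.
- $\langle\nu-\beta\sum_U\zeta_{\ell,i},w^\circ\rangle>1/8$. By Lemma D.4(b), Chebyshev's inequality and (D.2), this has probability at most $0.1$.

With positive probability none of these events occurs. In that case $A(S)=w^\circ$. By Lemma D.3, at most $T/k$ of the sets $U_\ell$ are nonempty, and their labels occur in $S$ and are not exposed. Lemma D.4(a), the Cauchy–Schwarz inequality and (D.2) yield
$$\frac14<\langle\nu,A(S)\rangle\le\frac18+\beta\sigma\sum_\ell\sqrt{|U_\ell|}\le\frac18+\beta\sigma\sqrt{\frac Tk\cdot3T}\le\frac18+\frac1{10}.$$
This contradiction proves the theorem. ∎
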